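\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tnb}{\tilde{\nabla}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof that Quantum Algorithms Escape from Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Leng, and Li showed that $\tilde{O}(\log^{2}(n)/\epsilon^{1.75})$ quantum evaluation queries suffice to find an $\epsilon$-approximate second-order stationary point of a function $f\colon\R^{n}\to\R$. We give a short, self-contained proof, which also attains the best known bound $\tilde{O}(\log(n)/\epsilon^{1.75})$. The idea is to release a frictionless particle in a regularized quadratic model of $f$. If the particle moves far or fast, conservation of energy yields a decrease of $f$. Otherwise, its average position is the desired point. This one dichotomy replaces both the analysis of accelerated gradient descent and the search for negative curvature. The proof also tolerates oracle errors of order $\epsilon^{1.5}/n^{3}$.
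\end{abstract}

\section{Introduction}
A point with a small gradient can be a saddle point, so algorithms for nonconvex optimization are usually asked to control the Hessian as well. Consider a twice-differentiable $f\colon\R^{n}\to\R$ that is
\begin{itemize}
\item $\ell$-smooth: $\|\nabla f(x)-\nabla f(y)\|\le\ell\|x-y\|$ for all $x,y$;
\item $\rho$-Hessian Lipschitz: $\|\nabla^{2}f(x)-\nabla^{2}f(y)\|\le\rho\|x-y\|$ for all $x,y$.
\end{itemize}
We are given $\ell$, $\rho$, a point $x_0$, and a bound $\Delta\ge f(x_0)-\inf f$. We seek an \emph{$\epsilon$-approximate local minimum}, meaning a point $z$ with
\begin{equation}\label{eq:goal}
\|\nabla f(z)\|\le\epsilon,\qquad\lambda_{\min}(\nabla^{2}f(z))\ge-\sqrt{\rho\epsilon}.
\end{equation}
Our only access to $f$ is the \emph{quantum evaluation oracle}, a unitary satisfying
\begin{equation}\label{eq:oracle}
U_f\ket{x}\ket{0}=\ket{x}\ket{\tilde f(x)},\qquad|\tilde f(x)-f(x)|\le\delta_q.
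\end{equation}
The exact oracle is the case $\delta_q=0$. Each use of $U_f$ or its inverse counts as one query.

The main theorem of Zhang, Leng, and Li~\cite[Theorem 1]{ZLL} is that $\tilde{O}(\log^{2}(n)/\epsilon^{1.75})$ queries solve this problem.\footnote{As in~\cite{ZLL}, $\tilde{O}(g)$ means $O(g\operatorname{poly}(\log g))$. Informal bounds display only $n$ and $\epsilon$.} Their proof has three parts. Large gradients are handled by the analysis of accelerated gradient descent (AGD) in~\cite{JNJ}. Saddle points are handled by simulating the Schr\"odinger equation. Gradients are supplied by Jordan's algorithm~\cite{Jordan}. Later work~\cite{ZL,GZL} replaced the second part by an accelerated power method, but kept this division. We show that the first two parts can be replaced together by one elementary argument.

\subsection{Contributions}
\begin{theorem}[Main result, informal]\label{thm:informal}
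A quantum algorithm outputs an $\epsilon$-approximate local minimum with high probability using $\tilde{O}(\log(n)/\epsilon^{1.75})$ queries to the oracle~\eqref{eq:oracle}.
\end{theorem}

The formal version is Theorem~\ref{thm:main}. It implies the query bound of~\cite{ZLL}, by a different algorithm. Theorem~\ref{thm:noise} extends it to a range of $\delta_q$ that includes the one allowed in~\cite[Theorem 5]{ZLL}. See Table~\ref{tab:main}.

The proof is easiest to see in continuous time. Choose units in which $\rho$ and $\epsilon$ are constants. At the current point $x$, let $H=\nabla^{2}f(x)$, and let $g$ be $\nabla f(x)$ plus a small random vector. Then $q(u)=\ip{g}{u}+\frac12u^{T}Hu$ models $f(x+u)-f(x)$. Release a particle from rest in the potential $q(u)+\frac12\|u\|^{2}$:
\begin{equation}\label{eq:newton}
\ddot u=-(g+Hu+u),\qquad u(0)=\dot u(0)=0.
\end{equation}
Follow it for time $O(\log n)$, and observe three things.
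\begin{enumerate}
\item[(a)] Conservation of energy gives $q(u)=-\frac12\|u\|^{2}-\frac12\|\dot u\|^{2}$. If $u$ or $\dot u$ leaves the unit ball, the model has dropped by a constant, however long this took.
\item[(b)] If both stay inside, the average force is small. The force is affine in $u$, so it is small at the average position.
\item[(c)] If both stay inside, $H$ is unlikely to have a very negative eigenvalue, because the motion along its eigenvector would grow exponentially.
\end{enumerate}
Since the potential is quadratic, all three survive leapfrog discretization with a step of order $\ell^{-1/2}$. This large step is the source of the exponent $1.75$.

The resulting proof has two useful features.
\begin{itemize}
\item \emph{One routine:} The algorithm never tests whether the gradient is small and never computes a direction of negative curvature. The analysis looks at a single eigenvector, and gradient errors enter only as one additive term in the force.
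\item \emph{No imported results:} We use no convergence theorem for AGD or Krylov methods, no quantum simulation, and no PDE estimate. The quantum gradient estimator is also proved here.
\end{itemize}

\begin{table}[htbp]
\centering
\begin{tabular}{cccc}
\hline
Reference & Queries & Oracle & Allowed $\delta_q$\\ \hline
\cite{JNJ,LL} & $\tilde{O}(\log^{6}(n)/\epsilon^{1.75})$ & Gradient & --\\
\cite{Neon2,ZL} & $\tilde{O}(\log(n)/\epsilon^{1.75})$ & Gradient & --\\
\cite{ZLL} & $\tilde{O}(\log^{2}(n)/\epsilon^{1.75})$ & Quantum evaluation & $O(\epsilon^{2}/n^{4})$\\
\cite{GZL} & $\tilde{O}(\log(n)/\epsilon^{1.75})$ & Quantum evaluation & $\tilde{O}(\epsilon^{10}/n^{5})$\\ \hline
\textbf{this paper} & $\tilde{O}(\log(n)/\epsilon^{1.75})$ & Quantum evaluation & $O(\epsilon^{1.5}/n^{3})$\\ \hline
\end{tabular}
\caption{Bounds for finding a point satisfying~\eqref{eq:goal}. In~\cite{ZLL}, the accuracy is stated for the unaccelerated algorithm, and the accelerated case is discussed in Remark 3.}
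\label{tab:main}
\end{table}

\subsection{Related Work}
The closest result is that of Gong, Zhang, and Li~\cite{GZL}, who already obtained the query bound in Theorem~\ref{thm:informal}. They run the method of Zhang and Li~\cite{ZL} with Jordan's gradient estimates. This requires the analysis of AGD with negative curvature exploitation from~\cite{JNJ}, a separate analysis of a curvature finder, and error bounds for both. One could instead pair a first-order method~\cite{LL,MT} with Neon2~\cite{Neon2}, which again requires two analyses, each adapted to inexact gradients.

The closest techniques are those of Marumo and Takeda~\cite{MT} and Li and Lin~\cite{LL}. The former apply the frictionless recursion to $f$ itself to find first-order stationary points, and step (b) is their averaging argument for a quadratic. The latter restart when the iterates have moved far and otherwise output an average, in the spirit of ``improve or localize''~\cite{JNJ}. We use the same outer loop; their second-order guarantee costs a factor $\log^{6}n$. Releasing a particle from rest is also an established tool in convex optimization~\cite{Wang,WSF}, and the leapfrog invariant for quadratic potentials is classical~\cite{HLW}. Quadratic regularization at this scale appears in~\cite{CDHS}, and random perturbation of a model's linear term in~\cite{CD}. Dragomir et al.~\cite{DJSB} also avoid a separate eigenvector routine, using randomized conjugate gradients when the critical points are nondegenerate.

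What is new here, to our knowledge, is that one frictionless trajectory in a fixed regularized model gives both conditions in~\eqref{eq:goal}, at the cost of one logarithm and with inexact gradients.

\subsection{Open Questions}
\begin{itemize}
\item How large can $\delta_q$ be? We allow order $\epsilon^{1.5}/n^{3}$, whereas accuracy $\tilde\Theta(\epsilon^{1.5}/n)$ forces superpolynomially many queries~\cite{GZL}.
\item Can a quantum algorithm lower the exponent $1.75$ while remaining polylogarithmic in $n$?
\end{itemize}

\subsection{Organization}
Section~\ref{sec:motion} proves (a)--(c) in discrete time. Section~\ref{sec:quantum} constructs the gradient estimates and deduces the theorems.

\section{Escape from Saddle Points by Frictionless Motion}\label{sec:motion}
Our bounds are stated in terms of
\[
D:=1+\Delta\sqrt{\rho/\epsilon^{3}},\qquad\kappa:=1+\ell/\sqrt{\rho\epsilon}.
\]
Replace $f$ by $x\mapsto f(Rx)/(\rho R^{3})$, where $R=\frac14\sqrt{\epsilon/\rho}$. This gives an equivalent problem with $\rho=1$ and $\epsilon=16$, and it preserves $D$, $\kappa$, and $\delta_q\sqrt{\rho/\epsilon^{3}}$. We use these units everywhere except in the statements of the theorems. The goal becomes $\|\nabla f(z)\|\le16$ and $\lambda_{\min}(\nabla^{2}f(z))\ge-4$. With $H=\nabla^{2}f(x)$, Taylor's theorem gives
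\begin{align}
\|\nabla f(x+u)-\nabla f(x)-Hu\|&\le\tfrac12\|u\|^{2},\label{eq:t1}\\
\big|f(x+u)-f(x)-\ip{\nabla f(x)}{u}-\tfrac12u^{T}Hu\big|&\le\tfrac16\|u\|^{3}.\label{eq:t2}
\end{align}

\subsection{Leapfrog Simulation of Newton's Equation}
Given $0<\sigma\le1/200$, set
\begin{equation}\label{eq:par}
\tau:=\frac{1}{\sqrt{\ell+1}},\qquad K:=\Big\lceil\frac{\log_2(3/\sigma)}{\tau}\Big\rceil,\qquad h:=\frac{\sigma}{2},\qquad\alpha:=\frac{\sigma^{2}}{10}.
\end{equation}
Then $2\le K\tau\le\log_2(6/\sigma)\le1/(12\sigma)$. Algorithm~\ref{alg:leap} integrates~\eqref{eq:newton}, computing products with $H$ as differences of gradient estimates $\tnb f$. We call an estimate \emph{accurate} if it is within distance $\alpha$ of the true gradient.

\begin{algorithm}[htbp]
\caption{Leapfrog$(x,\sigma)$.}\label{alg:leap}
$g_0\leftarrow\tnb f(x)$, \ $u_0\leftarrow0$, \ $p_0\leftarrow0$\;
$g\leftarrow g_0+\xi$, with $\xi$ uniform in the ball of radius $1/24$ around $0$\;
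\For{$k=0,\ldots,K-1$}{
$y_k\leftarrow u_k+\frac{\tau}{2}p_k$\;
$p_{k+1}\leftarrow p_k-\tau\big(g+y_k+(\tnb f(x+hy_k)-g_0)/h\big)$\;
$u_{k+1}\leftarrow y_k+\frac{\tau}{2}p_{k+1}$\;
$r\leftarrow\max\{\|u_{k+1}\|,\|p_{k+1}\|\}$\;
\If{$r>1$}{
$d\leftarrow\pm u_{k+1}/r$, with the sign chosen so that $\ip{g}{d}\le0$\;
\Return ``escaped'' and $z=x+d$\;}
}
\Return ``trapped'' and $z=x+\bar y$, where $\bar y=\frac1K\sum_{k=0}^{K-1}y_k$\;
\end{algorithm}

\subsection{Effectiveness of a Single Trajectory}
Fix a unit eigenvector $v$ for the smallest eigenvalue of $H=\nabla^{2}f(x)$. We call the perturbation $\xi$ \emph{good} if $|\ip{g}{v}|\ge2\sigma$. The density of $\ip{\xi}{v}$ is at most $24/\int_{-1}^{1}(1-t^{2})^{(n-1)/2}\,dt\le24\sqrt n$, since the integrand is at least $1/2$ for $|t|<1/\sqrt n$. Therefore, whatever $x$ and $g_0$ are,
\begin{equation}\label{eq:good}
\Pr[\xi\text{ is not good}]\le96\,\sigma\sqrt n.
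\end{equation}
The rest of the analysis is deterministic.

\begin{proposition}\label{prop:main}
Suppose that all gradient estimates in a run of Algorithm~\ref{alg:leap} are accurate.
\begin{enumerate}
\item[(a)] If the run escapes, then $f(z)\le f(x)-1/24$.
\item[(b)] If it is trapped, then $\|\nabla f(z)\|\le4$ and $\lambda_{\min}(\nabla^{2}f(z))\ge\lambda_{\min}(H)-2$.
\item[(c)] If it is trapped and $\xi$ is good, then $\lambda_{\min}(H)\ge-2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $A=H+I$, $q(u)=\ip{g}{u}+\frac12u^{T}Hu$, and $Q(u)=q(u)+\frac12\|u\|^{2}$, so that $\nabla Q(u)=g+Au$. Note that $\tau^{2}\|A\|\le1$ and $\|g-\nabla f(x)\|\le1/12$. Step $k$ is executed only if $\|u_k\|,\|p_k\|\le1$, so $\|y_k\|\le3/2$. By~\eqref{eq:t1},
\begin{equation}\label{eq:rec}
p_{k+1}=p_k-\tau\big(\nabla Q(y_k)+e_k\big),\qquad\text{where }\ \|e_k\|\le\frac{9h}{8}+\frac{2\alpha}{h}\le\sigma.
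\end{equation}

\medskip\noindent\textbf{(a) Energy.} Define
\[
E_k:=Q(u_k)-\tfrac{\tau^{2}}{8}p_k^{T}Ap_k+\tfrac12\|p_k\|^{2}.
\]
As $Q$ is quadratic, $Q(y\pm\frac\tau2p)-\frac{\tau^{2}}{8}p^{T}Ap=Q(y)\pm\frac\tau2\ip{\nabla Q(y)}{p}$. Apply this to $u_{k+1}=y_k+\frac\tau2p_{k+1}$ and to $u_k=y_k-\frac\tau2p_k$:
\[
E_{k+1}-E_k=\tfrac12\ip{\tau\nabla Q(y_k)+p_{k+1}-p_k}{p_k+p_{k+1}}=-\tfrac\tau2\ip{e_k}{p_k+p_{k+1}}.
\]
Let $(u_j,p_j)$ be the pair that triggers the escape, so $r=\max\{\|u_j\|,\|p_j\|\}>1$. We have $E_0=0$ and $\|p_k\|\le r$ for all $k\le j$. Hence
\[
q(u_j)+\tfrac38r^{2}\ \le\ q(u_j)+\tfrac12\|u_j\|^{2}+\tfrac38\|p_j\|^{2}\ \le\ E_j\ \le\ K\tau\sigma r\ \le\ \tfrac1{12}r^{2}.
\]
Since $\ip{g}{d}=-|\ip{g}{u_j}|/r\le\ip{g}{u_j}/r^{2}$, it follows that $q(d)\le q(u_j)/r^{2}\le-7/24$. Finally $\|d\|\le1$, so~\eqref{eq:t2} gives
\[
f(x+d)-f(x)\le q(d)+\tfrac1{12}+\tfrac16\le-\tfrac1{24}.
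\]

\medskip\noindent\textbf{(b) Averaging.} Sum~\eqref{eq:rec} over $k<K$. As $\nabla Q$ is affine and $p_0=0$,
\[
\|g+H\bar y+\bar y\|=\|\nabla Q(\bar y)\|\le\frac{\|p_K\|}{K\tau}+\sigma\le1.
\]
Since $\|\bar y\|\le3/2$, inequality~\eqref{eq:t1} gives $\|\nabla f(z)\|\le1+\frac32+\frac1{12}+\frac98<4$. Also $\|\nabla^{2}f(z)-H\|\le\|\bar y\|<2$.

\medskip\noindent\textbf{(c) Growth.} Suppose that $\lambda_{\min}(H)<-2$, so $Av=-\mu v$ with $\mu>1$. Choose the sign of $v$ so that $\ip{g}{v}\le-2\sigma$. Put $y_K=u_K+\frac\tau2p_K$, and let $a_k=\ip{y_k}{v}$ and $b_k=\ip{p_k}{v}$. If $a_k\ge0$, then~\eqref{eq:rec} and $y_{k+1}=y_k+\tau p_{k+1}$ give
\[
b_{k+1}\ge b_k+\tau(\sigma+a_k),\qquad a_{k+1}=a_k+\tau b_{k+1}\ge a_k+\tau b_k.
\]
Starting from $a_0=b_0=0$, both sequences therefore stay nonnegative, and $\sigma+a_k+b_k$ grows by a factor of at least $1+\tau\ge2^{\tau}$ in each step. Thus $\sigma+a_K+b_K\ge2^{K\tau}\sigma\ge3$. But a trapped run has $a_K\le3/2$ and $b_K\le1$, a contradiction.
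\end{proof}

\section{Frictionless Motion by the Quantum Evaluation Oracle}\label{sec:quantum}

\subsection{Error Bounds for Gradient Estimation}
We use Jordan's algorithm~\cite{Jordan}, with central differences as in~\cite{GAW} and the sine-shaped input state known from phase estimation~\cite{LP}. With this state, a second moment calculation suffices.

\begin{lemma}\label{lem:grad}
Let $\alpha,\beta\in(0,1)$, and suppose that
\[
\delta_q\le\nu(\alpha,\beta):=\Big(\frac{\alpha\beta^{3/2}}{100\,n}\Big)^{3/2}.
\]
Given $x$ and a number $G\ge\max\{1,\|\nabla f(x)\|\}$, four queries produce a vector that is within distance $\alpha$ of $\nabla f(x)$ with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
Write $\nu=\nu(\alpha,\beta)$ and $a=\nabla f(x)/G$, and set
\[
M=\Big\lceil\frac{20G\sqrt n}{\alpha\sqrt\beta}\Big\rceil\le\frac{21G\sqrt n}{\alpha\sqrt\beta},\qquad s=\frac{\nu^{1/3}}{M\sqrt n},\qquad w_k=\sqrt{\frac2M}\,\sin\frac{\pi k}{M}.
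\]
With two queries to compute and two to uncompute, prepare the unit vector
\[
\sum_{j\in\{0,\ldots,M-1\}^{n}}w_{j_1}\cdots w_{j_n}\,e^{i\phi(j)}\ket{j},\qquad\phi(j)=\frac{\tilde f(x+sj)-\tilde f(x-sj)}{2sG}.
\]
Measure each of the $n$ registers in the Fourier basis, which is the eigenbasis of the shift $S\ket{k}=\ket{k-1\bmod M}$. Let $e^{i\theta_t}$, with $\theta_t\in(-\pi,\pi]$, be the eigenvalue found in register $t$. Output $G\theta$.

Suppose first that $\phi(j)=\ip{a}{j}$ exactly. Then register $t$ is in the state $\psi_t=\sum_kw_ke^{ia_tk}\ket{k}$. Since $w_0=w_M=0$,
\[
\E\,|e^{i\theta_t}-e^{ia_t}|^{2}=\|(S-e^{ia_t})\psi_t\|^{2}=\sum_{k=0}^{M-1}(w_{k+1}-w_k)^{2}\le\frac{2\pi^{2}}{M^{2}}.
\]
As $|\theta_t-a_t|\le\pi+1$, we have $|\theta_t-a_t|\le3|e^{i\theta_t}-e^{ia_t}|$. So $\E\|G\theta-\nabla f(x)\|^{2}\le18\pi^{2}nG^{2}/M^{2}\le\alpha^{2}\beta/2$. By Markov's inequality, the error exceeds $\alpha$ with probability at most $\beta/2$.

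For the actual phase, $\|sj\|^{3}\le\nu$ and~\eqref{eq:t2} give
\[
|\phi(j)-\ip{a}{j}|\le\frac{\nu/6+\delta_q}{sG}\le\frac76\cdot\frac{\nu^{2/3}M\sqrt n}{G}\le\frac\beta4.
\]
The actual state is thus within distance $\beta/4$ of the ideal one, which changes the failure probability by at most $\beta/2$.
\end{proof}

\subsection{Proof of the Main Result}
The full algorithm repeats Algorithm~\ref{alg:leap} until a run is trapped. Let $N:=\lfloor24\Delta\rfloor+1=O(D)$.

\begin{algorithm}[htbp]
\caption{Restarted Leapfrog with Quantum Gradient Estimation.}\label{alg:main}
\For{$t=0,\ldots,N-1$}{
$x_{t+1}\leftarrow$ the point returned by Leapfrog$(x_t,\sigma)$, with $\tnb f$ given by Lemma~\ref{lem:grad}\;
\If{the run was trapped}{\Return $x_{t+1}$\;}
}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all $\epsilon>0$ and $\delta\in(0,1)$, Algorithm~\ref{alg:main} with suitable parameters outputs an $\epsilon$-approximate local minimum with probability at least $1-\delta$, using
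\[
O\Big(D\sqrt\kappa\,\log\frac{2nD}{\delta}\Big)
\]
queries to the exact oracle. In particular, for $\epsilon\le\ell^{2}/\rho$ and $\Delta\ge\sqrt{\epsilon^{3}/\rho}$, the number of queries is
\[
O\Big(\frac{\Delta\,\ell^{1/2}\rho^{1/4}}{\epsilon^{1.75}}\log\frac{2nD}{\delta}\Big).
\]
\end{theorem}

\begin{proof}
Use the parameters~\eqref{eq:par} with
\[
\sigma=\frac{\delta}{200N\sqrt n},\qquad\beta=\frac{\delta}{2N(K+1)},\qquad G=\sqrt{2\ell\Delta}+\ell+1.
\]
As long as all estimates have been accurate, Proposition~\ref{prop:main}(a) gives $f(x_t)\le f(x_0)$. Then $\|\nabla f(x_t)\|^{2}\le2\ell\Delta$, because a gradient step of size $1/\ell$ lowers $f$ by at least $\|\nabla f(x_t)\|^{2}/(2\ell)$. The next estimate is requested within distance $1$ of $x_t$, so $G$ is a valid bound in Lemma~\ref{lem:grad}. There are at most $N(K+1)$ estimates, so all are accurate except with probability $\delta/2$. By~\eqref{eq:good}, all perturbations are good except with probability $\delta/2$.

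Assume that both events hold. By part (a), $N$ escapes would lower $f$ by $N/24>\Delta$, so some run is trapped. By parts (b) and (c), its output $z$ satisfies $\|\nabla f(z)\|\le4$ and $\lambda_{\min}(\nabla^{2}f(z))\ge-4$. The algorithm makes at most $4N(K+1)$ queries, and $K=O(\sqrt\kappa\log(2nD/\delta))$.
\end{proof}

This completes the proof of Theorem~\ref{thm:informal}.

\subsection{Escaping from Saddle Points with an Inexact Oracle}
The proof above applies unchanged whenever $\delta_q\le\nu(\alpha,\beta)$. Two standard repetitions allow much larger errors.

\begin{theorem}\label{thm:noise}
There is an absolute constant $c>0$ with the following property. If $\delta_q\le c\,n^{-3}\sqrt{\epsilon^{3}/\rho}$, then for every $\delta\in(0,1)$ an $\epsilon$-approximate local minimum can be found with probability at least $1-\delta$ using
\[
O\Big(D\sqrt\kappa\,\log(2n)\,\log^{2}\frac{2D\kappa\log(2n)}{\delta}\Big)=\tilde{O}\big(\log(n)/\epsilon^{1.75}\big)
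\]
queries.
\end{theorem}

\begin{proof}
Take $\sigma=1/(200\sqrt n)$, $m=\lceil\log_2(2N/\delta)\rceil$, and $J=\lceil8\ln(2Nm(K+1)/\delta)\rceil$, and keep $G$ as before. Now $\nu(\alpha/3,1/4)$ is a constant multiple of $n^{-3}$, so it is at least $\delta_q$ when $c$ is small enough. We modify Algorithm~\ref{alg:main} in two ways.

First, we amplify each gradient estimate by the majority trick of~\cite{NY}. Apply Lemma~\ref{lem:grad} $J$ times with parameters $(\alpha/3,1/4)$. Select a result that lies within $2\alpha/3$ of more than half of the results, or any result if there is none. By Hoeffding's inequality, more than half of the results are within $\alpha/3$ of the gradient, except with probability $e^{-J/8}$. In that case a qualifying result exists, and every qualifying result is accurate. As before, all of the at most $Nm(K+1)$ estimates made below are accurate except with probability $\delta/2$.

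Second, at each $x_t$ we run Algorithm~\ref{alg:leap} up to $m$ times, and move on at the first escape. If all $m$ runs are trapped, we output the last returned point. By~\eqref{eq:good}, the probability that some $x_t$ receives $m$ perturbations, none of them good, is at most $N2^{-m}\le\delta/2$.

Outside these two failure events, Proposition~\ref{prop:main}(a) forces an output at some $x_t$. Part (c), applied to a run with a good perturbation, gives $\lambda_{\min}(\nabla^{2}f(x_t))\ge-2$. Part (b), applied to the last run, then gives~\eqref{eq:goal}. The number of queries is at most $4Nm(K+1)J$, where $K=O(\sqrt\kappa\log(2n))$.
\end{proof}

In the regime $\epsilon\le\ell^{2}/\rho$ considered in~\cite{ZLL}, we have $\epsilon^{2}/\ell\le\sqrt{\epsilon^{3}/\rho}$. Theorem~\ref{thm:noise} therefore covers the accuracy $\delta_q=O(\delta^{2}\epsilon^{2}/(\ell n^{4}))$ assumed in~\cite[Theorem 5]{ZLL}, and does so at the accelerated rate.

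\begin{thebibliography}{99}\small
\bibitem{Neon2} Z. Allen-Zhu and Y. Li, \emph{Neon2: Finding local minima via first-order oracles}, NeurIPS 2018, arXiv:1711.06673.
\bibitem{CD} Y. Carmon and J. C. Duchi, \emph{First-order methods for nonconvex quadratic minimization}, SIAM Review 62 (2020), arXiv:2003.04546.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, \emph{Accelerated methods for nonconvex optimization}, SIAM J. Optim. 28 (2018), arXiv:1611.00756.
\bibitem{DJSB} R.-A. Dragomir, X. Jiang, B. Sun, and N. Boumal, \emph{A practical randomized trust-region method to escape saddle points in high dimension}, 2026, arXiv:2603.15494.
\bibitem{GAW} A. Gily\'en, S. Arunachalam, and N. Wiebe, \emph{Optimizing quantum optimization algorithms via faster quantum gradient computation}, SODA 2019, arXiv:1711.00465.
\bibitem{GZL} W. Gong, C. Zhang, and T. Li, \emph{Robustness of quantum algorithms for nonconvex optimization}, 2022, arXiv:2212.02548.
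\bibitem{HLW} E. Hairer, C. Lubich, and G. Wanner, \emph{Geometric Numerical Integration}, 2nd ed., Springer, 2006.
\bibitem{JNJ} C. Jin, P. Netrapalli, and M. I. Jordan, \emph{Accelerated gradient descent escapes saddle points faster than gradient descent}, COLT 2018, arXiv:1711.10456.
\bibitem{Jordan} S. P. Jordan, \emph{Fast quantum algorithm for numerical gradient estimation}, Phys. Rev. Lett. 95 (2005), 050501.
\bibitem{LL} H. Li and Z. Lin, \emph{Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity}, 2022, arXiv:2201.11411.
\bibitem{LP} A. Luis and J. Pe\v{r}ina, \emph{Optimum phase-shift estimation and the quantum description of the phase difference}, Phys. Rev. A 54 (1996), 4564.
\bibitem{MT} N. Marumo and A. Takeda, \emph{Universal heavy-ball method for nonconvex optimization under H\"older continuous Hessians}, 2023, arXiv:2303.01073.
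\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Wang} J.-K. Wang, \emph{Frictionless Hamiltonian descent and coordinate Hamiltonian descent for strongly convex quadratic problems}, 2024, arXiv:2402.13988.
\bibitem{WSF} X. Wang, V. Srinivasan, Q. Fu, S. Mitra, A. Wilson, and A. Wibisono, \emph{Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time}, 2026, arXiv:2606.17260.
\bibitem{ZLL} C. Zhang, J. Leng, and T. Li, \emph{Quantum algorithms for escaping from saddle points}, Quantum 5 (2021), 529, arXiv:2007.10253.
\bibitem{ZL} C. Zhang and T. Li, \emph{Escape saddle points by a simple gradient-descent based algorithm}, NeurIPS 2021, arXiv:2111.14069.
\end{thebibliography}

\end{document}
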